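# Non-robust change-point detection in heavy-tailed panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CUSUM test for a common level shift in $N$ independent time series of length $T$ has been justified under eight finite moments. We determine how far this can be relaxed for linear errors with continuous innovations and geometrically decaying coefficients of non-vanishing sum, under the bandwidth conditions of Dürre and Fried. For a common innovation law, the usual limit holds exactly when that law is in the normal domain of attraction. In general the limit points form an explicit Gaussian family, and the test stays asymptotically conservative at every level up to $1/3$. This needs no moment for moving averages of bounded order, and a moment of arbitrarily small order otherwise. Two examples with the flat top kernel mark the limits: without moments the condition $Nb_T/T\to0$ on the bandwidth $b_T$ cannot be weakened, and for general 1-dependent errors no moment of order below $8/3$ suffices.

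## 1 Introduction

A standard way to detect a common break in a panel is to add up the squared, studentized CUSUM statistics of its individuals. The statistic goes back to Bai (2010), and Horváth and Hušková (2012) derived its null limit for linear processes with eight moments. Weighted versions are studied by Chan et al. (2013), efficiency by Aston and Kirch (2018), and other aggregations by Jirak (2015) and Cho (2016).

For heavy tails the usual response is to change the statistic. Jiang et al. (2023) use spatial signs, and Li et al. (2023) use medians of means to obtain nearly minimax rates. Dürre and Fried (2016) transform the data by a bounded function, and regard the removal of the eight moments as a main gain. Yet they observe that the non-robust test holds its level about equally well for $t_3$ errors. They also suspect that their rate condition $Nb_T/T\to0$ is an artefact of the proof. To our knowledge, the null limit of the non-robust panel statistic is not known under infinite variance.

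For a single sample such questions are classical. Efron (1969) discusses the conservativeness of Student's test under symmetry. Logan et al. (1973) find its non-Gaussian limits under stable laws, and Giné et al. (1997) characterize its asymptotic standard normality. Aue et al. (2008) treat the self-normalized CUSUM of stable-type data. These results do not settle the panel problem, where an error of order $N^{-1/2}$ in the mean of each summand already changes the limit.

We show that for a broad class of linear errors the level of the non-robust test needs essentially no moments. All null limits belong to a one-parameter Gaussian family, and a comparison inequality shows that the light-tailed member is least favourable at all levels up to $1/3$. We then bound further improvement by examples. The rate condition of Dürre and Fried becomes necessary without moments. In their nonlinear error class, the order eight cannot be lowered below $8/3$. Finally, a bound on the power shows what is lost by not using a robust test.

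Section 2 recalls the test and Section 3 states the results. Section 4 relates them to published simulations, and Section 5 concludes. The proofs are in the appendix.

## 2 Testing procedure

We observe
$$X_{i,t}=\eta_i+\delta_iI_{t>t_0}+\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
and test $H_0:\delta_1=\dots=\delta_N=0$. Let $\bar X_i$ be the mean of individual $i$. For a kernel $k$ and a bandwidth $b_T\ge1$ put
$$\hat v_i^2=\frac1T\sum_{s,t=1}^Tk\Big(\frac{s-t}{b_T}\Big)(X_{i,s}-\bar X_i)(X_{i,t}-\bar X_i).$$
For $x\in[0,1]$ and $t=\lfloor Tx\rfloor$ define
$$W_{N,T}(x)=\frac1{\sqrt N}\sum_{i=1}^N\left(\frac{\big(\sum_{s\le t}(X_{i,s}-\bar X_i)\big)^2}{T|\hat v_i^2|}-\frac{t(T-t)}{T^2}\right).$$
This is the feasible statistic of Dürre and Fried (2016) with the identity as transformation. We take absolute values because kernel estimates can be negative, and set $0/0=0$ and $c/0=\infty$ for $c>0$. Under the conditions of Theorem 1, all $\hat v_i^2$ are positive with probability tending to one. The flat top kernel is $k_F(x)=\min\{1,\max(0,2-2|x|)\}$.

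Let $\Gamma$ be the continuous centred Gaussian process with
$$\operatorname{Cov}(\Gamma(x),\Gamma(y))=2x^2(1-y)^2,\qquad 0\le x\le y\le1.$$
This is the limit of Horváth and Hušková (2012); the corresponding display in Dürre and Fried (2016) has a misprint. The test of level $\alpha$ rejects if $\|W_{N,T}\|_\infty>q_\alpha$, where $P(\|\Gamma\|_\infty>q_\alpha)=\alpha$. Dürre and Fried tabulate $0.990$ for $\alpha=0.05$.

A second process appears under heavy tails. If one observation at relative time $\tau$ dominates a series, its squared studentized CUSUM is close to
$$(I_{\tau\le x}-x)^2=x(1-x)+(1-2x)(I_{\tau\le x}-x).$$
For uniform $\tau$ this has the right mean, and summing over individuals gives a weighted empirical process. With a Brownian bridge $B$ independent of $\Gamma$, we therefore define
$$G_\kappa(x)=\sqrt{1-\kappa}\;\Gamma(x)+\sqrt\kappa\,(1-2x)B(x),\qquad \kappa\in[0,1].$$

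## 3 Theoretical results

**Assumption 1.** The errors are $\epsilon_{i,t}=\sum_{j\ge0}c_{i,j}e_{i,t-j}$, and there are constants $C_0>1$ and $\rho\in(0,1)$ such that:

1. The $e_{i,t}$ are independent, and $e_{i,t}$ has a continuous distribution function $F_i$.
2. $\sum_jc_{i,j}=1$ and $|c_{i,j}|\le C_0\rho^j$.
3. **Either** (a) there is $j_0$ with $c_{i,j}=0$ for all $i$ and $j>j_0$, **or** (b) there is $r>0$ with $E|e_{i,1}|^r\le C_0$ and $P(|e_{i,1}-e_{i,2}|\ge1/C_0)\ge1/C_0$ for all $i$.

The $F_i$ and $c_{i,j}$ may depend on $(N,T)$, but the constants may not.

**Assumption 2.** The kernel $k:\mathbb R\to[-1,1]$ is even, vanishes outside $[-1,1]$, and satisfies $|k(x)-1|\le C_0|x|^m$ for some $m\ge1$. Moreover $N,T\to\infty$ with
$$Nb_T/T\to0\qquad\text{and}\qquad N/b_T^{2m}\to0.\tag{1}$$

**Remark.**

- The statistic is invariant under individual changes of location and scale. Requiring the coefficients to sum to one thus only normalizes a non-zero sum.
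- Case (b) covers stationary AR(1) errors with $t_\nu$ innovations for every $\nu>0$.
- The kernel and rate conditions in Theorem 2 of Dürre and Fried (2016) imply Assumption 2. For $k_F$ any $m$ is allowed.

The limit depends on the innovations through a single number. With $\bar e_i=T^{-1}\sum_{t=1}^Te_{i,t}$, let
$$\kappa_{N,T}=\frac1N\sum_{i=1}^NE\,\frac{\sum_{t=1}^T(e_{i,t}-\bar e_i)^4}{\big(\sum_{t=1}^T(e_{i,t}-\bar e_i)^2\big)^2}\in[0,1].$$

**Theorem 1.** *Let $H_0$ and Assumptions 1 and 2 hold. Along every subsequence on which $\kappa_{N,T}\to\kappa$,*
$$W_{N,T}\xrightarrow{D[0,1]}G_\kappa .$$
*In particular, $W_{N,T}$ converges weakly to $\Gamma$ if and only if $\kappa_{N,T}\to0$.*

**Corollary 1.** *Suppose in addition that all $F_i$ equal a fixed $F$.*

*(i) $W_{N,T}$ converges weakly to $\Gamma$ if and only if $F$ is in the domain of attraction of the normal law.*

*(ii) If $P(|e_{1,1}|>y)$ is regularly varying with index $-\nu$, where $0<\nu<2$, then the limit is $G_{1-\nu/2}$.*

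**Remark.**

- In this setting eight moments can be replaced by two, and by no smaller order, if the limit is to remain $\Gamma$.
- In contrast to the case $N=1$, the limit is always Gaussian and does not depend on the skewness of the innovations.

If $\kappa>0$, the tabulated quantiles belong to the wrong process. Near the margins $G_\kappa$ even has a larger variance than $\Gamma$. The next theorem shows that the error is nevertheless on the safe side. Here $\varphi$ and $\bar\Phi$ denote the standard normal density and tail function.

**Theorem 2.** *The inequality*
$$P(\|G_\kappa\|_\infty>q)\le P(\|\Gamma\|_\infty>q)\tag{2}$$
*holds for all $q>0$ if $\kappa\le1/2$, and for all $q\ge2/3$ if $\kappa>1/2$. For $\kappa\ge1/2$ and $q>0$ also*
$$P(\|G_\kappa\|_\infty>q)\le8\bar\Phi(4q)+32q\,\varphi(4q).\tag{3}$$
*Consequently, under $H_0$ and Assumptions 1 and 2,*
$$\limsup P(\|W_{N,T}\|_\infty>q_\alpha)\le\alpha\qquad\text{for every }0<\alpha\le1/3.\tag{4}$$

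**Remark.**

- Since the laws may vary with $(N,T)$, (4) is uniform over all panels satisfying Assumption 1 with given constants. Gaussian innovations attain the bound.
- For moving averages of bounded order, (4) covers all continuous innovation laws. They may be asymmetric and may differ between individuals.

We now turn to the limits of these results. Dürre and Fried (2016) point out that Horváth and Hušková (2012) need only $Nb_T^2/T^2\to0$ in place of the first condition in (1). Without moments no such relaxation is possible.

**Theorem 3.** *Let $k=k_F$. There are a continuous symmetric distribution $F^*$ and a constant $c>0$ with the following property. If $H_0$ holds, the errors are iid with law $F^*$, $T\to\infty$ and $2\le b_T\le T$, then for every sequence $N=N(T)$,*
$$P(\|W_{N,T}\|_\infty>T)\ge1-\exp(-cNb_T/T)-o(1).$$

**Remark.**

- These errors satisfy Assumption 1. The statistic is bounded in probability only if $Nb_T/T\to0$.
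- For the bandwidth $b_T=T^{0.4}$ recommended by Dürre and Fried, (4) holds if $N\to\infty$ and $N/T^{0.6}\to0$. Under $F^*$ the size tends to one if $N/T^{0.6}\to\infty$.
- The theorem makes no claim about bounded transformations or errors with eight moments.

Dürre and Fried allow general near epoch dependent errors. In that class even a finite variance does not protect the level.

**Theorem 4.** *Let $0<\gamma<1$ and $2<\nu<4(1+\gamma)/(2+\gamma)$. Let*
$$\epsilon_{i,t}=\xi_{i,t}+\zeta_{i,t}-\zeta_{i,t-1},$$
*where all $\xi_{i,t}$ and $\zeta_{i,t}$ are independent, $\xi_{i,t}$ is standard normal, and $\zeta_{i,t}$ is symmetric with $P(|\zeta_{i,t}|>y)=y^{-\nu}$ for $y\ge1$. If $H_0$ holds, $k=k_F$, $N=\lfloor T^\gamma\rfloor$, $b_T\ge2$ and $Nb_T/T\to0$, then $\|W_{N,T}\|_\infty\to\infty$ in probability.*

**Remark.**

- The errors are 1-dependent, have long run variance one, and have all moments of order below $\nu$. For $b_T=T^{(1-\gamma)/2}$ both conditions in (1) hold.
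- Let $\gamma$ approach one. It follows that the limit theorem of Dürre and Fried for the feasible non-robust statistic (their Theorems 1 and 2 combined) becomes false if the moment order eight is replaced by any order below $8/3$.

The last result concerns the power.

**Theorem 5.** *Let Assumptions 1 and 2 hold with all $F_i$ equal to a fixed $F$. Suppose that $\liminf_{y\to\infty}y^\nu P(|e_{1,1}|>y)>0$ for some $\nu\in(0,2)$. If*
$$\sum_{i=1}^N\delta_i^2=o\big(\sqrt N\,T^{2/\nu-2}\big),$$
*then the conclusions of Theorem 1 and (4) remain true under the alternative, for any $t_0$.*

**Remark.** Under light tails the relevant order of $\sum_i\delta_i^2$ is $\sqrt N/T$, see Aston and Kirch (2018). Under Cauchy innovations the test misses all shifts with $\sum_i\delta_i^2=o(\sqrt N)$, however long the series are.

## 4 Simulation evidence

We ran no new experiments, but the theorems bear on two findings of Dürre and Fried (2016).

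For $t_3$ innovations they report a size of $0.06$ for the non-robust test at $N=50$, $T=800$ and nominal level $0.05$. By Corollary 1 the asymptotic size is exactly the nominal one.

For $t_1$ innovations they find that the test has no power. Here $\kappa=1/2$, and (3) bounds the asymptotic size at the critical value $0.990$ by $0.006$. By Theorem 5 the shifts also have to be measured by $N^{-1/2}\sum_i\delta_i^2$, without a factor $T$. In their design this quantity is at most about $0.6$. The design has $Nb_T/T\approx5.5$, so the comparison is only qualitative.

## 5 Summary

For the linear errors of Assumption 1, heavy tails can change the null limit of the panel CUSUM statistic but cannot inflate its asymptotic size at levels up to $1/3$. In this class robustification is needed for power, not for the level. With the flat top kernel the guarantee fails once $Nb_T/T\to0$ is dropped, and it fails for some 1-dependent errors with finite variance.

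Some questions remain. For general near epoch dependent errors we only locate the required moment order between $8/3$ and $8$. We have not proved (2) for $\kappa>1/2$ and $q<2/3$. All results assume independent individuals.

## Appendix A Proofs

We work with the moments of the self-normalized innovations, which always exist. The calculus is that of permutation statistics, and similar moments are used by Giné et al. (1997) and Heiny and Yao (2022). Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. The positive constants $c,C$ do not depend on $i$, $N$ or $T$. We write $b=b_T$.

**Proposition 1.** *Let $u=(u_1,\dots,u_n)$, $n\ge4$, be exchangeable with $\sum_su_s=0$ and $\sum_su_s^2=1$. Put $U(t)=\sum_{s\le t}u_s$, $M=\max_t|U(t)|$ and $\kappa(u)=E\sum_su_s^4$. Let $p\ge2$ be even. With constants depending only on $p$, the following hold.*

*(i) $E(f^\top u)^2\le\|f\|^2/(n-1)$ for $f\in\mathbb R^n$, and $EU(t)^2=t(n-t)/(n(n-1))$.*

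*(ii) For a symmetric matrix $A$,*
$$E(u^\top Au)^2\le Cn^{-1}\sum_sA_{ss}^2+Cn^{-2}\sum_{s\ne t}A_{st}^2.$$

*(iii) If $Y,Y'$ are the sums of $u$ over disjoint index sets of size at most $hn$, $h\le1$, then $EY^p\le Ch$ and $E(YY')^p\le Ch^2$.*

*(iv) $U(t)/(n-t)$, $0\le t<n$, is a martingale, and $EM^p\le C$.*

*(v) Uniformly in $s,t$ and the law of $u$,*
$$\operatorname{Cov}(U(s)^2,U(t)^2)=\operatorname{Cov}\big(G_{\kappa(u)}(s/n),G_{\kappa(u)}(t/n)\big)+O(1/n).$$

*Proof.* Let $p_1,\dots,p_d$ be positive integers. By inclusion–exclusion, the sum of $u_{s_1}^{p_1}\cdots u_{s_d}^{p_d}$ over distinct indices is a fixed polynomial in the power sums $\sum_su_s^j$, $j\ge1$. All of these lie in $[-1,1]$. Exchangeability gives
$$|Eu_1^{p_1}\cdots u_d^{p_d}|\le C_d\,n^{-d}.\tag{5}$$

(i) This follows from $Eu_1^2=1/n$ and $Eu_1u_2=-1/(n(n-1))$.

(ii) For the diagonal part, Jensen's inequality gives $(\sum_sA_{ss}u_s^2)^2\le\sum_sA_{ss}^2u_s^2$. Expand the square of the off-diagonal part and use $2|A_{st}A_{s't'}|\le A_{st}^2+A_{s't'}^2$. For given $s\ne t$, at most $4n^{d-2}$ pairs $(s',t')$ produce exactly $d\in\{2,3,4\}$ distinct indices. Now apply (5).

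(iii) In either expansion, at most $C(hn)^d$ terms have $d$ distinct indices. We have $d\ge1$ in the first case and $d\ge2$ in the second. Apply (5) again.

(iv) The martingale property follows from $E(u_{t+1}\mid u_1,\dots,u_t)=-U(t)/(n-t)$. Doob's inequality and (iii) bound the maximum over $t\le\lceil n/2\rceil$. Reversing the order of the coordinates bounds the other half.

(v) Let $x=s/n\le y=t/n$, $f_j=I_{j\le s}-x$ and $g_j=I_{j\le t}-y$. Then $U(s)=f^\top u$ and $U(t)=g^\top u$. Expand $E(f^\top u)^2(g^\top u)^2$ according to the partition formed by equal indices.

For a partition with $d$ classes, the coefficients sum to $n^d$ times the product of the corresponding averages, up to $O(n^{d-1})$. Since $f$ and $g$ have average zero, partitions with a singleton contribute $O(1/n)$ by (5). Moreover $nEu_1^4=\kappa(u)$ and $n(n-1)Eu_1^2u_2^2=1-\kappa(u)$. With bars denoting averages, the covariance is therefore
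$$\kappa(u)\big(\overline{f^2g^2}-\overline{f^2}\;\overline{g^2}\big)+2(1-\kappa(u))\big(\overline{fg}\big)^2+O(1/n).$$
Here $\overline{fg}=x(1-y)$. Since $f_j^2=x(1-x)+(1-2x)f_j$, and likewise for $g$, the first bracket equals $(1-2x)(1-2y)x(1-y)$. ∎

**Proposition 2.** *Let $u^{(1)},\dots,u^{(N)}$ be independent vectors as in Proposition 1, with partial sums $U_i$. If $N,n\to\infty$ and $N^{-1}\sum_i\kappa(u^{(i)})\to\kappa$, then*
$$V(x)=N^{-1/2}\sum_{i=1}^N\big(U_i(\lfloor nx\rfloor)^2-EU_i(\lfloor nx\rfloor)^2\big)$$
*converges weakly in $D[0,1]$ to $G_\kappa$.*

*Proof.* The finite-dimensional distributions converge by Lyapunov's theorem and Proposition 1(iv) and (v). The limit is continuous. By Theorem 13.5 of Billingsley (1999), it therefore suffices to show
$$E\big[(V(x)-V(x_1))^2(V(x_2)-V(x))^2\big]\le C(x_2-x_1)^{3/2},\qquad x_1\le x\le x_2.\tag{6}$$

If $x_2-x_1<1/n$, one factor vanishes. Otherwise the two increments $Y,Y'$ of $U_i$ satisfy Proposition 1(iii) with $h=\min\{1,2(x_2-x_1)\}$. The corresponding increments of $U_i^2$ are bounded by $2M|Y|$ and $2M|Y'|$, and their means are $O(h)$. Hölder's inequality and $|y|^{8/3}\le y^2+y^4$ give
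$$EM^2Y^2\le(EM^8)^{1/4}(E|Y|^{8/3})^{3/4}\le Ch^{3/4},$$
$$EM^4(YY')^2\le(EM^{16})^{1/4}(E|YY'|^{8/3})^{3/4}\le Ch^{3/2}.$$
Hence the centred increments $a_i,a_i'$ of $U_i^2$ satisfy $Ea_i^2+Ea_i'^2\le Ch^{3/4}$ and $Ea_i^2a_i'^2\le Ch^{3/2}$. By independence, the left side of (6) is at most
$$N^{-2}\Big(\sum_iEa_i^2a_i'^2+3\sum_iEa_i^2\sum_iEa_i'^2\Big)\le Ch^{3/2}.\qquad∎$$

Let $\Pi$ be the centring projection of $\mathbb R^T$ and $\Omega=(k((s-t)/b))_{s,t\le T}$. Put $Q=\Pi\Omega\Pi$, so that $T\hat v_i^2=X_i^\top QX_i$. Each row of $\Omega$ has at most $3b$ non-zero entries. Hence
$$\|Q\|\le3b,\qquad\|Q\|_F^2\le3Tb,\qquad Q_{st}=\Omega_{st}+O(b/T).\tag{7}$$

The proof of Theorem 1 has four steps: a reduction to exchangeable vectors, the numerators, the denominators, and their combination.

**Step 1 of the proof of Theorem 1.** Let $\ell=\lceil\log^2T\rceil$ and $n=T+\ell$. Then $N\ell/T\to0$. Indeed, by (1), for large $T$ either $\ell\le b$ or $N\le\ell^{2m}$.

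We drop the index $i$ where possible. Let $\tilde e$ be the mean of $e_{1-\ell},\dots,e_T$, and put
$$\sigma^2=\sum_{t=1-\ell}^T(e_t-\tilde e)^2,\qquad u_s=(e_{s-\ell}-\tilde e)/\sigma,\quad s=1,\dots,n.$$
By continuity $\sigma>0$ almost surely, so Proposition 1 applies to $u$.

To compare $\kappa(u)$ with $\kappa_{N,T}$, form $v$ by setting the first $\ell$ coordinates of $u$ to zero and centring the others. Then
$$E\|u-v\|^2=\ell/n+EU(\ell)^2/T\le C\ell/T.$$
The unit vector $v/\|v\|$ lies within $2\|u-v\|$ of $u$, and the sum of fourth powers is Lipschitz on the unit ball. Hence $N^{-1}\sum_i\kappa(u^{(i)})-\kappa_{N,T}\to0$.

Next we truncate the filter. Set $c_j'=c_j$ for $j<\ell$ and $c_\ell'=\sum_{j\ge\ell}c_j$. These coefficients sum to one and satisfy $|c_j'|\le C\rho^j$. Define the $T\times n$ matrix $L$ by $(Lu)_t=\sum_{j=0}^\ell c_j'u_{t+\ell-j}$, so that $\|L\|\le C$. Then
$$(\epsilon_t-\tilde e)/\sigma=(Lu)_t+R_t/\sigma,\qquad R_t=\sum_{j>\ell}c_j(e_{t-j}-e_{t-\ell}).$$

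In case (a), $R=0$ for large $T$. In case (b) we may take $r\le1$, and then $E|R_t|^r\le C\rho^{r\ell}$. Considering disjoint pairs of innovations gives
$$P\big(\sigma<1/(2C_0)\big)\le(1-1/C_0)^{\lfloor n/2\rfloor}.$$
Since $N\le T$ eventually, Markov's inequality and a union bound show that $\max_i\|R_i\|/\sigma_i\le T^{-3}$ with probability tending to one.

Let $Z(t)=\sum_{s\le t}(\Pi Lu)_s$ and $D=u^\top L^\top QLu$. On the last event, the numerator and the quadratic form in the $i$-th ratio of $W_{N,T}$, both divided by $\sigma_i^2$, equal $Z_i(t)^2+O(T^{-2})$ and $D_i+O(T^{-2})$, uniformly in $i$ and $t$. Such errors do not affect (9) and (10) below, so we omit them.

**Step 2 of the proof of Theorem 1.** Summation gives
$$Z(t)=\sum_{j=0}^\ell c_j'\Big[U(t+\ell-j)-\Big(1-\frac tT\Big)U(\ell-j)-\frac tTU(n-j)\Big].$$
Thus $|Z(t)|\le CM$. As in the decomposition used by Phillips and Solo (1992), $|Z(t)-U(t+\ell)|\le|\Delta(t)|+\Delta^*$, where
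$$\Delta(t)=\sum_{j=0}^{\ell-1}\Big(\sum_{l=j+1}^\ell c_l'\Big)u_{t+\ell-j},\qquad\Delta^*=\sum_{j=0}^\ell|c_j'|\big(|U(\ell-j)|+|U(n-j)|\big).$$
Proposition 1 gives $E(\Delta^*)^2\le C\ell/T$. Hence $N^{-1/2}\sum_iEM_i\Delta_i^*\le C\sqrt{N\ell/T}\to0$.

We also have $E\Delta(t)^2\le C/T$. Young's convolution inequality gives the deterministic bound $\sum_t\Delta(t)^2\le C$, and therefore $E\Delta(t)^4\le C/T$. The variables $\omega_i(t)=M_i|\Delta_i(t)|$ consequently satisfy
$$E\omega_i(t)+E\omega_i(t)^2\le CT^{-1/2},\qquad\sum_t\big(E\omega_i(t)^2+E\omega_i(t)^4\big)\le C.$$
By independence over $i$,
$$\sum_tE\Big(N^{-1/2}\sum_i(\omega_i(t)-E\omega_i(t))\Big)^4\le C(N^{-1}+T^{-1/2})\to0.$$
Moreover $N^{-1/2}\sum_iE\omega_i(t)\le C\sqrt{N/T}\to0$. Altogether,
$$\max_tN^{-1/2}\sum_iM_i\,|Z_i(t)-U_i(t+\ell)|\xrightarrow{P}0.\tag{8}$$

By (8) we may replace $Z_i(t)^2$ by $U_i(t+\ell)^2$ in the normalized sum. The mean of the latter is $t(T-t)/T^2+O(\ell/T)$. The time change $x\mapsto(\lfloor Tx\rfloor+\ell)/n$ tends uniformly to the identity, and $G_\kappa$ is continuous. With $t=\lfloor Tx\rfloor$, Propositions 2 and 1(iv) yield
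$$N^{-1/2}\sum_i\Big(Z_i(t)^2-\frac{t(T-t)}{T^2}\Big)\xrightarrow{D[0,1]}G_\kappa,\qquad\frac1N\sum_i\max_tZ_i(t)^4=O_P(1).\tag{9}$$

**Step 3 of the proof of Theorem 1.** Let $A=L^\top QL$. By (7), $\|A\|_F^2\le CTb$. For $\ell<s\le T$, column $s$ of $L$ contains all the coefficients $c_j'$. Hence
$$A_{ss}=\sum_{j,l}c_j'c_l'\,k\Big(\frac{j-l}b\Big)+O(b/T)=1+O(b^{-m}+b/T).$$
The other $2\ell$ diagonal entries are bounded. Since $D-1=u^\top(A-I)u$, Proposition 1(ii) gives
$$E(D-1)^2\le C\big(b^{-2m}+\ell/T+b/T\big).$$
By (1) it follows that
$$\sum_i(D_i-1)^2\xrightarrow{P}0.\tag{10}$$

**Step 4 of the proof of Theorem 1.** By (10), all $D_i$ exceed $1/2$ with probability tending to one. On this event,
$$\max_tN^{-1/2}\sum_iZ_i(t)^2\Big|\frac1{D_i}-1\Big|\le2\Big(\frac1N\sum_i\max_tZ_i(t)^4\Big)^{1/2}\Big(\sum_i(D_i-1)^2\Big)^{1/2}.$$
The right side tends to zero in probability, so (9) proves the convergence. The equivalence follows because $[0,1]$ is compact and $\operatorname{Var}G_\kappa(1/2)=(1-\kappa)/8$ determines $\kappa$. ∎

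**Proof of Corollary 1.** Write $e=(e_1,\dots,e_T)$. We first show that centring is negligible, that is, $\sqrt T|\bar e|/\|e\|\to0$ almost surely.

If $Ee_1^2<\infty$, we may assume $Ee_1=0$, and the claim follows from the law of large numbers. If $Ee_1^2=\infty$, then for every $y>0$,
$$\frac{\sqrt T|\bar e|}{\|e\|}\le\frac{y\sqrt T}{\|e\|}+\Big(\frac1T\sum_tI_{|e_t|>y}\Big)^{1/2}\to P(|e_1|>y)^{1/2},$$
and we let $y\to\infty$. With $Y_t=e_t^2$ we obtain
$$\kappa_{N,T}=E\,\frac{\sum_tY_t^2}{(\sum_tY_t)^2}+o(1).$$

The ratio lies between $\mu_T^2$ and $\mu_T$, where $\mu_T=\max_tY_t/\sum_tY_t$. By O'Brien (1980), $\mu_T\to0$ in probability if and only if $EY_1I_{Y_1\le y}$ is slowly varying. This is the classical criterion for $F$ to be attracted to the normal law, which proves (i).

By Fuchs et al. (2002), the expectation tends to $1-a$ if $P(Y_1>y)$ is regularly varying with index $-a$, $0<a<1$. Taking $a=\nu/2$ proves (ii). ∎

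**Proof of Theorem 2.** We use two inequalities for continuous centred Gaussian processes.

- Adding an independent such process makes the supremum norm stochastically larger (Anderson, 1955).
- If two processes have equal variances and the first has smaller increment variances, its supremum is stochastically smaller (Slepian, 1962).

For $x\le y$ write $z=1-2x$, $z'=1-2y$, $w=x(1-x)$, $w'=y(1-y)$ and
$$K_\lambda=\tfrac14(1-\lambda z)(1+\lambda z'),\qquad0\le\lambda\le1.$$
Then $K=K_1=x(1-y)$ is the covariance of $B$. The covariance of $G_\kappa$ is $\Sigma_\kappa=(1-\kappa)\Sigma_0+\kappa\Sigma_1$, with $\Sigma_0=2K^2$ and $\Sigma_1=zz'K$. Direct expansion gives
$$K=\Sigma_0+\Sigma_1+2ww',\qquad K_\lambda=\lambda K+\tfrac14(1-\lambda)(1+\lambda zz').\tag{11}$$

*The case $\kappa\le1/2$.* Put $\lambda=1-2\kappa$. By (11),
$$2KK_\lambda=\Sigma_\kappa+\kappa(1-2\kappa)\Sigma_1+2\kappa ww'.$$
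The last two terms are covariance functions. So there is a continuous centred Gaussian process $H_\lambda$ with covariance $2KK_\lambda$, and Anderson's inequality gives
$$P(\|G_\kappa\|_\infty>q)\le P(\|H_\lambda\|_\infty>q).$$

Let $\Xi$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|\tau-\tau'|}$. Comparing covariances shows that, on $(0,1)$, $H_\lambda$ has the law of $8^{-1/2}a(x)\,\Xi(\tau(x))$, where
$$a(x)=\sqrt{(1-z^2)(1-\lambda^2z^2)},\qquad\tau(x)=\operatorname{artanh}z+\operatorname{artanh}(\lambda z).$$
We have $a\cosh\tau=1+\lambda z^2$ and $(1-\lambda z^2)^2-a^2=(1-\lambda)^2z^2\ge0$. Hence $a(1+\cosh\tau)\le2$. In this representation,
$$\|H_\lambda\|_\infty\le\sup_{\tau\in\mathbb R}\frac{|\Xi(\tau)|}{\sqrt2\,(1+\cosh\tau)}.$$
For $\lambda=1$ equality holds, and $H_1$ has the law of $\Gamma$. This proves (2) for $\kappa\le1/2$.

The process $H_0$ has the law of $B/\sqrt2$. The same comparison and Kolmogorov's alternating series therefore give
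$$P(\|\Gamma\|_\infty>q)\ge2\big(e^{-4q^2}-e^{-16q^2}\big).\tag{12}$$

*The case $\kappa\ge1/2$.* Take $G_{1/2}$, $G_1$ and standard normal variables $\xi_1,\xi_2$, all independent. Put
$$J_1=G_{1/2}+(\tfrac14-w)\xi_1,\qquad J_2=G_1+(\tfrac14-2w)\xi_2,$$
$$J=\sqrt{2-2\kappa}\,J_1+\sqrt{2\kappa-1}\,J_2.$$
Then $J$ is a copy of $G_\kappa$ plus an independent Gaussian process. By Anderson's inequality it suffices to prove (3) for $J$.

Both $J_1$ and $J_2$ have constant variance $1/16$, and hence so has $J$. For $0\le x\le y\le1/2$ we have $0\le z'\le z\le1$, and
$$E(J_1(y)-J_1(x))^2=\tfrac12(y-x)(1-y+x)\le\tfrac12(y-x),$$
$$E(J_2(y)-J_2(x))^2=\tfrac14(z-z')(2zz'+z-z')\le\tfrac14(z^2-z'^2)=w'-w.$$
Thus $E(J(y)-J(x))^2\le\vartheta(y)-\vartheta(x)$, where
$$\vartheta(x)=(1-\kappa)x+(2\kappa-1)x(1-x)$$
increases from $0$ to $1/4$ on $[0,1/2]$.

Let $\beta$ be a standard Brownian motion and $\tilde J(s)=\beta(s)-\beta(1/4)/2$ for $0\le s\le1/4$. This process has variance $1/16$ and increment variances $|s-s'|$. Given $\tilde J(1/4)=y$, it is a Brownian bridge from $-y$ to $y$. For $|y|<q$ it therefore exceeds $q$ with probability $e^{-8(q^2-y^2)}$. Slepian's inequality yields
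$$P\Big(\sup_{x\le1/2}J(x)>q\Big)\le2\bar\Phi(4q)+\int_{-q}^qe^{-8(q^2-y^2)}\,4\varphi(4y)\,dy=2\bar\Phi(4q)+8q\varphi(4q).$$
The law of $J$ is invariant under a change of sign and under $x\mapsto1-x$. Multiplying by four proves (3).

By Mills' inequality, the right side of (3) is at most
$$e^{-4q^2}\cdot(2\pi)^{-1/2}(32q+2/q)e^{-4q^2}.$$
The second factor decreases for $q\ge2/3$ and is below $1.65$ at $q=2/3$. For such $q$, the right side of (12) is at least $1.98\,e^{-4q^2}$. This completes the proof of (2).

*The size.* By (12), $P(\|\Gamma\|_\infty>2/3)>0.336$. Hence $q_\alpha>2/3$ for $\alpha\le1/3$. Choose a subsequence along which the upper limit in (4) is attained and $\kappa_{N,T}\to\kappa$. By Theorem 1 this limit is at most $P(\|G_\kappa\|_\infty\ge q_\alpha)$. Let $q\uparrow q_\alpha$ in (2). Since $\|\Gamma\|_\infty$ has a continuous distribution, the probability is at most $\alpha$. ∎

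**Proof of Theorem 3.** Let $m_j=2^{4j^2}$. Let $F^*$ be the law of $\pm m_J+\upsilon$, where the sign is symmetric, $P(J=j)=2^{-j}$ for $j\ge1$, $\upsilon$ is uniform on $[-1,1]$, and the three are independent.

Choose $j$ with $T\le2^j<2T$. Call an individual *exceptional* if there are times $s<t\le s+b/2$ at which $J=j$ with opposite signs, while $J<j$ at all other times. There are at least $bT/8$ such pairs, and they define disjoint events. An individual is thus exceptional with probability at least
$$\frac{bT}8\cdot\frac12\cdot\frac1{4T^2}\Big(1-\frac2T\Big)^{T-2}\ge\frac{cb}T.$$

The error vector of an exceptional individual is $m_jv+g$. Here $v$ has entries $\pm1$ and $\mp1$ at $s$ and $t$ and zeros elsewhere, and all entries of $g$ are bounded by $2m_{j-1}$. We have $\Pi v=v$. Since the kernel is flat, $v^\top\Omega v=0$. Therefore
$$T|\hat v_i^2|\le2m_j|v^\top\Omega\Pi g|+|g^\top Qg|\le32\,T^2m_jm_{j-1}.$$
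Because $m_j/m_{j-1}\ge T^8/16$, the CUSUM at time $s$ has modulus at least $m_j-4Tm_{j-1}\ge m_j/2$ for large $T$. The ratio of this individual in $W_{N,T}$ is thus at least $cT^6$ at some time point.

Let $N^*$ be the number of exceptional individuals. All ratios are non-negative and there are $T$ time points, so at some time their sum is at least $cN^*T^5$. If $N^*\ge N/T^2$, then for large $T$
$$\|W_{N,T}\|_\infty\ge\sqrt N\,(cT^3-1/4)>T.$$
For $N\le T^2$, the condition $N^*\ge N/T^2$ means $N^*\ge1$, which has probability at least $1-e^{-cNb/T}$. For $N>T^2$, the binomial variable $N^*$ has mean at least $cN/T$. Chebyshev's inequality then shows that the condition has probability $1-O(1/T)$. ∎

**Proof of Theorem 4.** *Denominators.* The quantity $T\hat v_i^2$ is a quadratic form in the independent centred variables $\xi_1,\dots,\xi_T,\zeta_0,\dots,\zeta_T$, which have bounded variances. By (7), its matrix has squared Frobenius norm $O(Tb)$. Its off-diagonal part thus has second moment $O(Tb)$.

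The coefficient of $\xi_t^2$ is $1+O(b/T)$. The coefficient of $\zeta_t^2$ is $2-2k_F(1/b)=0$ for $0<t<T$, and is bounded for $t\in\{0,T\}$. Hence $\hat v_i^2-1=a_i+a_i'$ with $Ea_i^2\le Cb/T$ and $E|a_i'|\le C/T$. It follows that
$$\sum_i(\hat v_i^2-1)^2\xrightarrow{P}0.\tag{13}$$

*Numerators.* The CUSUM divided by $\sqrt T$ is
$$Z_i(t)=Z_i^\xi(t)+T^{-1/2}\Big(\zeta_{i,t}-\Big(1-\frac tT\Big)\zeta_{i,0}-\frac tT\zeta_{i,T}\Big).$$
Here $Z_i^\xi(t)$ is centred normal with variance $w_t=t(T-t)/T^2$ and independent of the second term. Shifting a centred normal variable makes its modulus stochastically larger. With $\ell=\log^2T$ we get, for large $T$,
$$E\min\{Z_i(t)^2,\ell\}\ge w_t-1/T.$$
By Hoeffding's inequality and a union bound, with probability tending to one,
$$\sum_i\min\{Z_i(t)^2,\ell\}\ge N(w_t-1/T)-\sqrt N\log^3T\qquad\text{for all }t.$$
Write $Z^2=\min\{Z^2,\ell\}+(Z^2-\ell)^+$. By (13), $\sum_i|\hat v_i^{-2}-1|=o_P(\sqrt N)$, and all $\hat v_i^2$ lie in $[1/2,2]$ with probability tending to one. Thus, with probability tending to one,
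$$\|W_{N,T}\|_\infty\ge\frac1{2\sqrt N}\max_{i,t}Z_i(t)^2-C\log^3T.$$

Finally, with probability tending to one,
$$\max_{i,\;0<t<T}|\zeta_{i,t}|\ge\frac{(NT)^{1/\nu}}{\log T},\qquad\max_i(|\zeta_{i,0}|+|\zeta_{i,T}|)\le N^{1/\nu}\log T,\qquad\max_{i,t}|Z_i^\xi(t)|\le\log T.$$
The first term of the lower bound is then at least $c\,T^{2(1+\gamma)/\nu-1-\gamma/2}/\log^2T$. The exponent is positive by the choice of $\nu$. ∎

**Proof of Theorem 5.** We use the notation of the proof of Theorem 1. The shift adds $\theta_ig$ to $Lu$, where $\theta_i=T\delta_i/\sigma_i$ and $g_t=T^{-1}I_{t>t_0}$.

The tail condition gives $P(|e_1-e_2|>y)\ge cy^{-\nu}$ for $y\ge1$. Considering disjoint pairs yields $P(\sigma\le y)\le\exp(-cTy^{-\nu})$ for $y\ge1$. Hence $\min_i\sigma_i>1$ with probability tending to one, and
$$E\,\sigma^{-2}I_{\sigma>1}\le\int_1^\infty2y^{-3}P(\sigma\le y)\,dy\le CT^{-2/\nu}.$$
It follows that
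$$\sum_i\theta_i^2=o_P(\sqrt N).\tag{14}$$
In particular $\max_i\|\theta_ig\|\to0$ in probability, so Step 1 remains valid. By Step 4 it suffices to show that the shift preserves (9) and (10).

The CUSUM $\chi(t)$ of $g$ satisfies $|\chi(t)|\le1$. The squared numerator changes by
$$\theta_i^2\chi(t)^2+2\chi(t)\,\theta_i\big(Z_i(t)-U_i(t+\ell)\big)+2\chi(t)\,\theta_iU_i(t+\ell).$$
Summed over $i$, the first term is $o_P(\sqrt N)$ by (14). So is the second, uniformly in $t$, by the Cauchy–Schwarz inequality, (8) and (14).

For the third term, condition on the order statistics of the $n$ innovations of each individual. The $\theta_i$ then become constants, while the vectors $u^{(i)}$ remain independent and exchangeable. As in Proposition 1(iv), Doob's inequality bounds the conditional mean of $\max_t(\sum_i\theta_iU_i(t))^2$ by $C\sum_i\theta_i^2$. The third term is thus negligible too. Since also $\sum_i\theta_i^4=o_P(N)$, (9) is preserved.

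The denominator changes by $2\theta_i\,g^\top QLu+\theta_i^2\,g^\top Qg$. By (7) and $\|g\|^2\le1/T$ we have $|g^\top Qg|\le Cb/T$. By Proposition 1(i), the conditional second moment of $g^\top QLu$ is at most $Cb^2/T^2$. The squared changes therefore sum to $o_P(Nb^2/T^2)=o_P(1)$, and (10) is preserved. ∎
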